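# Trigger-Free Online Updates of Quadratically Certified Neural Controllers: A Worst-Case Dwell-Time Exponent of d/4 + O(log d)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural controller in an internal model architecture can be retrained during operation and restarted from the current plant state. Restarts can destabilize the loop, so the known guarantee admits one only when the state passes a test. We ask whether waiting between updates can replace the test. Classical dwell-time theory gives no answer, because gain-bounded networks may contract arbitrarily slowly. We consider exactly modelled plants of finite $\ell_2$-gain and controllers with $d$ states, restarted at an equilibrium, whose incremental gain bound $\bar\gamma$ has a quadratic certificate. This covers recurrent equilibrium networks of any width. For a fixed plant, fixed $d$ and large $\bar\gamma$, a dwell time of order $\bar\gamma^{\,d/4+12\log_2 d+25}$ makes every sequence of updates stable, with finite gain. Conversely, for $d\ge4$ and every stable linear plant with nonzero input matrix, networks with two ReLU neurons destabilize periodic updates whose period is of order $\bar\gamma^{(d+1)/4}$. For these plants the critical exponent is therefore $d/4+O(\log d)$. For linear controllers, a dwell time of order $d\bar\gamma$ suffices.

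## I. Introduction

Internal Model Control (IMC) allows one to improve the performance of a stable nonlinear system by optimizing over stable operators [1]. Recurrent Equilibrium Networks (RENs) suit this task, since every choice of weights satisfies a prescribed incremental gain bound [2].

Saccani, Furieri and Ferrari-Trecate [3] adapt such controllers online. At each update, a new network starts from rest and receives the plant state as its first input. They prove stability when updates are admitted only at sufficiently small states, as measured by a summable budget. In their time-scheduled scheme the period is arbitrary, but any update may be refused.

The classical alternative to a state test is a dwell time [4], [5]. It is computed from an overshoot constant and a decay rate shared by all candidate loops, and recent work on online switching control keeps this assumption [6], [7]. For linear systems one can instead design realizations and resets that tolerate arbitrary switching [8], but this changes the update mechanism.

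RENs of a given size and gain share no exponential decay rate, and their certificates can be arbitrarily ill-conditioned. A network may store the injected state, stay silent, and release it just before the next update. Whether a dwell time exists thus depends on how long a certified network with $d$ states can wait before acting.

In this work we bound that waiting time from both sides. The question concerns orbits of nonexpansive maps. Such maps act isometrically on their limit sets [9], [10], and metastable rates are known for related properties [11]. We need a stronger kind of estimate, valid at every late time and uniform over all maps. We are not aware of an earlier determination of its exponent.

For exactly modelled plants of finite $\ell_2$-gain and quadratically certified controllers restarted at an equilibrium, the contributions are: (i) a sufficient dwell time that is independent of width, contraction rate and conditioning, with gain exponent $d/4+O(\log d)$; (ii) a two-neuron construction showing, for $d\ge4$, that exponent $(d+1)/4$ is necessary on every stable linear plant with nonzero input matrix; and (iii) the underlying decay theorem for nonexpansive orbits. A covering argument alone gives exponent $d+2$. Most of the work goes into reaching the sharp coefficient $1/4$.

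## Notation

We write $|\cdot|$ for the Euclidean norm, $|\xi|_P^2=\xi^\top P\xi$, and $\|B\|$ for the spectral norm of a matrix. For a sequence $\mathbf v$, $\|\mathbf v\|$ is its $\ell_2$-norm and $v_{s:t}=(v_s,\dots,v_t)$. Inner products of complex vectors are Hermitian. The prefix $\Delta$ denotes the difference between two values of a variable.

## II. Preliminaries

Consider the plant
$$x_t=f_{t-1}(x_{t-1},u_{t-1})+w_t,\qquad w_0=x_0. \tag{1}$$
As in [3], the model is exact, so the controller can reconstruct $\mathbf w$. We assume that, for some $\gamma_F\ge1$,
$$\|\mathbf x\|\le\gamma_F(\|\mathbf u\|+\|\mathbf w\|)\qquad\text{for all }\mathbf u,\mathbf w\in\ell_2. \tag{2}$$

Let $0=t_0<t_1<\cdots$ be the update times. On $[t_i,t_{i+1})$ the input is produced by a controller $\mathcal M^{(i)}$, started from zero internal state and driven by
$$\mathbf z^{(i)}=(x_{t_i},w_{t_i+1},w_{t_i+2},\dots). \tag{3}$$

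**Theorem 1** (adapted from Theorem 2 in [3]). *Let $\mathcal M^{(i)}$ have $\ell_2$-gain $\gamma_i\le\bar\gamma$. If $\gamma_F(\gamma_i+1)|x_{t_i}|\le r^{(i)}$ for all $i\ge1$, where $\mathbf r\in\ell_2$, then $\mathbf w\in\ell_2$ implies $\mathbf x,\mathbf u\in\ell_2$.*

Theorem 1 uses only the gains of the controllers. The networks used to implement it have more structure. Let $\mathcal O_d(\bar\gamma)$ be the set of systems
$$\xi_{t+1}=\phi(\xi_t,z_t),\qquad u_t=h(\xi_t,z_t),\qquad \xi_0=0\in\mathbb R^d,$$
with $\phi(0,0)=0$ and $h(0,0)=0$, for which some $P\succ0$ satisfies
$$|\Delta\phi|_P^2+|\Delta h|^2\le|\Delta\xi|_P^2+\bar\gamma^2|\Delta z|^2 \tag{4}$$
for all pairs of arguments. Each controller may have its own $P$.

In a REN, the next state $\xi^+$, the output $u$ and the pre-activations $v$ are affine in $(\xi,\nu,z)$. Here $\nu$ is obtained from $v$ by an entrywise activation with slopes in $[0,1]$. The gain certificate of [2, Theorem 1] requires that, for some $P\succ0$ and diagonal $\Lambda\succ0$, the form
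$$|\Delta\xi|_P^2-|\Delta\xi^+|_P^2+\bar\gamma^2|\Delta z|^2-|\Delta u|^2-2\Delta\nu^\top\Lambda(\Delta v-\Delta\nu) \tag{5}$$
be positive definite in $(\Delta\xi,\Delta\nu,\Delta z)$. The slope restriction gives $\Delta\nu^\top\Lambda(\Delta v-\Delta\nu)\ge0$, so (4) follows. Thus $\mathcal O_d(\bar\gamma)$ contains all certified RENs with $d$ states for which the origin is an equilibrium with zero output.

**Problem 1.** Call an integer $T\ge1$ *safe* if $\mathbf x,\mathbf u\in\ell_2$ for every $\mathbf w\in\ell_2$, every schedule with $t_{i+1}-t_i\ge T$, and every sequence $\mathcal M^{(i)}\in\mathcal O_d(\bar\gamma)$. Determine the growth in $\bar\gamma$ of the least safe value $T_d^*(\bar\gamma)$. □

Since all controller sequences are allowed, a safe dwell time covers any cost and any training procedure, including data-dependent ones.

## III. Stability-Preserving Controller Updates via Dwell Time

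Put $\kappa=\gamma_F(\bar\gamma+1)$ and
$$\alpha_d=\frac d4+12\log_2d+25 .$$

**Theorem 2** (Sufficient dwell time). *For every $d\ge1$ there is a constant $C_d$, depending only on $d$, with the following property. Let the plant satisfy (2), let $\mathcal M^{(i)}\in\mathcal O_d(\bar\gamma)$, and suppose that*
$$t_{i+1}-t_i\ \ge\ \gamma_F^2\min\{(65\kappa)^{d+2},\ C_d\,\kappa^{\alpha_d}\}\qquad\text{for all }i. \tag{6}$$
*Then $\|\mathbf x\|\le7\kappa^2\|\mathbf w\|$ and $\|\mathbf u\|\le7\kappa\bar\gamma\|\mathbf w\|$.*

See Appendix A for the proof. The next result, proved in Appendix B, shows that the term $d/4$ cannot be lowered, even for very narrow networks.

**Theorem 3** (Necessary dwell time). *Let $f_t(x,u)=Ax+Bu$ with $A$ Schur stable. Let $d\ge4$ and $\bar\gamma\|B\|\ge30$, and let $t_i=iN$ with*
$$1\le N\le(\bar\gamma\|B\|/30)^{(d+1)/4}.$$
*For every $x_0\ne0$, with $w_t=0$ for $t\ge1$, there are RENs $\mathcal M^{(i)}\in\mathcal O_d(\bar\gamma)$ such that $|x_{t_i}|\ge2^i|x_0|$ for all $i$. Each has two ReLU neurons and satisfies the certificate (5).*

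**Corollary 1.** *For every Schur stable linear plant with $B\ne0$ and every $d\ge4$,*
$$\frac{d+1}4\le\liminf_{\bar\gamma\to\infty}\frac{\log T_d^*(\bar\gamma)}{\log\bar\gamma}\le\limsup_{\bar\gamma\to\infty}\frac{\log T_d^*(\bar\gamma)}{\log\bar\gamma}\le\min\{d+2,\alpha_d\}.$$

Theorem 2 rests on a statement that involves no plant. Consider maps $\phi:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^{n_y}$, with $n_y$ arbitrary, that vanish at the origin and satisfy
$$|\Delta\phi|^2+|\Delta h|^2\le|\Delta\xi|^2. \tag{7}$$
Let $\xi_{t+1}=\phi(\xi_t)$ and $y_t=h(\xi_t)$, with $|\xi_0|\le1$. Define the *waiting time* $\tau_d(\varepsilon)$ as the least integer $\tau\ge0$ such that every such orbit has $|y_t|\le\varepsilon$ for all $t\ge\tau$.

**Theorem 4** (Waiting time of nonexpansive orbits). *For $d\ge1$ and $0<\varepsilon\le1$,*
$$\tau_d(\varepsilon)\le\min\{4\varepsilon^{-2}(1+8/\varepsilon)^d,\ C_d'\,\varepsilon^{-\alpha_d}\},$$
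*where $C_d'$ depends only on $d$.*

The proof is in Appendix C. Informally, the coefficient $1/4$ is the product of two factors $1/2$.

First, an orbit that loses little energy is close to a rotation. A rotation of $\mathbb R^d$ has at most $d/2$ angles, so it returns to within $\delta$ after about $\delta^{-d/2}$ steps.

Second, a point of such an orbit lies within $\delta^2$ of the midpoint of its previous and next returns. A nonexpansive map that is silent and isometric at those two points can emit only $O(\delta^2)$ at the middle one.

The difficulty is that the orbit need not be close to a rotation near the time of the output. The proof overcomes this on $O(\log d)$ nested time scales, using one set of frequencies for all of them.

## IV. Implementation

### A. Periodic updates without a test

If the period $t_{\mathrm{opt}}$ of the time-scheduled scheme of [3] satisfies (6), every new controller in $\mathcal O_d(\bar\gamma)$ can be accepted. No budget sequence is needed, and the closed-loop bound has no additive term. For a given period, it suffices to choose
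$$d\le\frac{\log(t_{\mathrm{opt}}/\gamma_F^2)}{\log(65\kappa)}-2 .$$
The number of neurons is unrestricted. On the linear plants of Theorem 3, with $\bar\gamma\|B\|>30$, the admissible number of states can grow only logarithmically with the period. Larger networks need another safeguard, such as the trigger of [3].

### B. Linear controllers

The exponential dependence on $d$ is a nonlinear effect. For comparison, a standard Hankel matrix estimate gives the following (Appendix D).

**Proposition 1.** *Restrict Problem 1 to the linear members of $\mathcal O_d(\bar\gamma)$. Under (2), the least safe dwell time is at most $50\gamma_F^2d\kappa$. For the scalar plant $x_{t+1}=u_t+w_{t+1}$ and $\bar\gamma\ge2$, it exceeds $d\lfloor\bar\gamma/2\rfloor$.*

### C. Role of the certificate

Condition (4) cannot be replaced by an ordinary gain bound, even for $d=1$. Take the same scalar plant, $\bar\gamma>1$ and any period $N\ge2$. Put $\lambda=\bar\gamma^{-1/(N-1)}$ and
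$$r=\sqrt{\xi^2+z^2},\qquad \xi^+=\lambda r\cos\varphi(r),\qquad u=\bar\gamma r\sin\varphi(r).$$
Here $\varphi$ is continuous, equal to $0$ for $r\ge\lambda^{N-2}$ and to $\pi/2$ for $r\le\lambda^{N-1}$.

Since $\bar\gamma^2(\xi^+)^2+u^2\le\bar\gamma^2(\xi^2+z^2)$, the gain is at most $\bar\gamma$. From $x_0=1$ without further disturbances, $r_t=\lambda^t$ up to time $N-1$, and $u_{N-1}=1$. Restarting every $N$ steps gives $x_{iN}=1$ for all $i$.

## V. Numerical Example

We evaluate the bounds for $x_{t+1}=u_t+w_{t+1}$, where $\gamma_F=1$, with $d=39$ and $\bar\gamma=300$. For linear controllers, Proposition 1 places the least safe dwell time between $5850$ and $6\times10^5$ steps. With two ReLU neurons, and the same state dimension and certified gain, it exceeds $10^{10}$ steps by Theorem 3. By Theorem 2, it remains bounded however many neurons are added.

## VI. Conclusions

For quadratically certified controllers of fixed order, restarted at an equilibrium, waiting can replace the state trigger on any exactly modelled plant of finite $\ell_2$-gain. On stable linear plants with $B\ne0$, the required dwell time has gain exponent $d/4+O(\log d)$.

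We have determined the leading coefficient, but not the exact exponent for each $d$. The constants in $\alpha_d$ were not optimized, and $\alpha_d$ improves on $d+2$ only for $d\ge146$. Whether the logarithmic term can be removed remains open.

## Appendix

### A. Proof of Theorem 2

Let $p=\lceil4\gamma_F^2\rceil$ and $q=\lceil\log_2(4\kappa)\rceil$, so that $p\le5\gamma_F^2$ and $q+1\le4\kappa$. Write $\mathbf u^\circ$ for the response of a controller to the input $(x,0,0,\dots)$.

**Lemma 1.** *Let $s_0\ge0$. Suppose that every $\mathcal M^{(i)}\in\mathcal O_d(\bar\gamma)$ in use satisfies*
$$\|u^\circ_{s:s+2p-1}\|\le\frac{\bar\gamma|x|}{8\kappa}\qquad\text{for all }x\text{ and all }s>s_0. \tag{8}$$
*If $t_{i+1}-t_i\ge s_0+(q+1)p$ for all $i$, the bounds of Theorem 2 hold.*

*Proof.* By (2), $f_t(0,0)=0$. Applying (2) to signals that vanish before time $s$, with $w_s=x_s$, shows that every trajectory satisfies
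$$\|x_{s:t}\|\le\gamma_F(|x_s|+\|u_{s:t-1}\|+\|w_{s+1:t}\|). \tag{9}$$

Label one update window as $0,\dots,N$ and put $\omega=\|w_{1:N}\|$. Summing (4) and using (9) gives
$$\|u_{0:N-1}\|\le\bar\gamma(|x_0|+\omega),\qquad\|x_{0:N}\|\le\kappa(|x_0|+\omega). \tag{10}$$
Summing (4) also gives $\|(u-u^\circ)_{0:N-1}\|\le\bar\gamma\omega$, where $\mathbf u^\circ$ corresponds to $x=x_0$.

For $b=0,\dots,q$, let $X_b$ be the norm of the state on the block $\{N-(b+1)p+1,\dots,N-bp\}$. For $b<q$, block $b+1$ contains a time $s>s_0$ with $|x_s|\le X_{b+1}/(2\gamma_F)$. Apply (9) from $s$ to $N-bp$. Fewer than $2p$ inputs are involved, so (8) yields
$$X_b\le\tfrac12X_{b+1}+\tfrac18|x_0|+\kappa\omega .$$
Iterating, and bounding $X_q$ by (10),
$$|x_N|\le X_0\le2^{-q}\kappa(|x_0|+\omega)+\tfrac14|x_0|+2\kappa\omega\le\tfrac12|x_0|+3\kappa\omega .$$

The disturbance segments of different windows are disjoint and exclude $w_0$. By Young's convolution inequality, the sequence $(|x_{t_i}|)_i$ has $\ell_2$-norm at most $6\kappa\|\mathbf w\|$. Taking the $\ell_2$-norm of (10) over the windows proves both bounds. If there are finitely many updates, (10) also holds on the final infinite window. ∎

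We now verify (8). Let $x\ne0$ and $\tau=\tau_d(1/(8\kappa))$. By (4), the impulse response has $|\xi_t|_P\le\bar\gamma|x|$ for all $t\ge1$.

Use the coordinates $P^{1/2}\xi/(\bar\gamma|x|)$ and divide the output by $\bar\gamma|x|$. The map that advances the unforced controller by $2p$ steps, with the $2p$ outputs stacked, then satisfies (7). Starting its orbit at time $s-2p\tau$ proves (8) with $s_0=2p\tau$.

Hence the dwell time $p(2\tau+q+1)\le5\gamma_F^2(2\tau+4\kappa)$ suffices. By Theorem 4,
$$\tau\le\min\{256\kappa^2(65\kappa)^d,\ C_d'(8\kappa)^{\alpha_d}\},$$
so this dwell time is at most the right-hand side of (6) for a suitable $C_d$. ∎

### B. Proof of Theorem 3

The network keeps time with random rotations, an idea used for long-memory tasks in [12]. We add two gates that preserve the gain certificate. Put $\varepsilon=10/(\bar\gamma\|B\|)\le1/3$ and $r=\lfloor d/2\rfloor-1\ge1$. The hypothesis implies $N\le(3\varepsilon)^{-(r+2)/2}$.

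*1) The clock.* Draw $\theta_1,\dots,\theta_r$ independently and uniformly from $[-\pi,\pi]$. On this interval $1-\cos\theta\ge2\theta^2/\pi^2$, so for each integer $j\ge1$,
$$\mathbb E\exp(-(1-\cos j\theta_l)/\varepsilon)\le\sqrt{\pi\varepsilon/8}.$$
By Markov's inequality, the event $r^{-1}\sum_l\cos j\theta_l>1-\varepsilon$ has probability at most $\exp(r)(\pi\varepsilon/8)^{r/2}\le(3\varepsilon)^{r/2}$. Since $\varepsilon N(3\varepsilon)^{r/2}\le1/3$, we can fix angles for which this event fails for all $1\le j\le\varepsilon N$.

Let $U$ rotate $r$ orthogonal planes by these angles, and one further plane by $\pi/(2N)$. If $d$ is odd, $U$ fixes the remaining axis. Let $e$ be a unit vector with squared norm $1/(2r)$ in each of the first $r$ planes and $1/2$ in the last. Obtain the unit vector $e'$ from $U^{N-1}e$ by rotating its component in the last plane by $\pi/2$. Then
$$\langle e',U^{N-1-j}e\rangle=\frac1{2r}\sum_l\cos j\theta_l-\frac12\sin\frac{\pi j}{2N}.$$
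For $1\le j\le\varepsilon N$ use the choice of angles. For $\varepsilon N<j<N$ use $\sin(\pi j/2N)\ge j/N$. This gives
$$\langle e',U^{N-1}e\rangle=\tfrac12,\qquad\langle e',U^te\rangle\le\tfrac12(1-\varepsilon)\quad(0\le t<N-1). \tag{11}$$

*2) The network.* Let $x\ne0$ be the state at an update, and put $e_z=x/|x|$. Choose a unit vector $e_u$ with $|Be_u|=\|B\|$ and $\langle A^Nx,Be_u\rangle\ge0$. For $\lambda\in(0,1)$, set $\nu_i=\max(v_i,0)$ and
$$\begin{aligned}v_1&=\lambda(\langle e_z,z\rangle-\langle e,\xi\rangle-|x|/2),&\xi'&=\xi+e\nu_1,\\ v_2&=\lambda(\langle e',\xi'\rangle-(1-\varepsilon)|x|/4),&\xi^+&=\lambda U(\xi'-e'\nu_2),\qquad u=\bar\gamma\nu_2e_u .\end{aligned}$$
This is an acyclic REN, and the origin is an equilibrium with zero output. Expanding squares gives
$$|\Delta\xi'|^2+|\Delta z-e_z\Delta\nu_1|^2=|\Delta\xi|^2+|\Delta z|^2-2\Delta\nu_1(\Delta v_1/\lambda-\Delta\nu_1),$$
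$$|\Delta\xi'-e'\Delta\nu_2|^2+\Delta\nu_2^2=|\Delta\xi'|^2-2\Delta\nu_2(\Delta v_2/\lambda-\Delta\nu_2).$$
With $P=\bar\gamma^2I$ and $\Lambda=\bar\gamma^2\lambda^{-1}I$, the form (5) therefore equals
$$\bar\gamma^2\left[|\Delta z-e_z\Delta\nu_1|^2+(1-\lambda^2)|\Delta\xi'-e'\Delta\nu_2|^2+2(\lambda^{-1}-1)|\Delta\nu|^2\right].$$
This is positive definite.

*3) The trajectory.* Under the input $(x,0,\dots)$, the first neuron outputs $\lambda|x|/2$ at time $0$. By induction using (11),
$$\xi'_t=\tfrac12\lambda^{t+1}|x|\,U^te\qquad(0\le t\le N-1),$$
with $\nu_1=0$ for $1\le t\le N-1$ and $\nu_2=0$ for $t<N-1$. At time $N-1$,
$$\nu_2=\lambda(\lambda^N-1+\varepsilon)|x|/4\ge\varepsilon|x|/5$$
when $\lambda$ is close enough to $1$. The state at the next update is $A^Nx+\bar\gamma\nu_2Be_u$. Its norm is at least $\bar\gamma\|B\|\varepsilon|x|/5=2|x|$. Repeating the construction at each update proves the theorem. ∎

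### C. Proof of Theorem 4

Put $g_t(k)=|\xi_{t+k}-\xi_t|^2$. By (7), $|\xi_t|$ is nonincreasing and
$$\sum_t|y_t|^2\le1,\qquad|y_{t+k}-y_t|^2\le g_t(k)-g_{t+1}(k). \tag{12}$$
In the identity $2\langle\xi_t,\xi_{t+k}\rangle=|\xi_t|^2+|\xi_{t+k}|^2-g_t(k)$, each term on the right is monotone in $t$. Consequently,
$$t\mapsto\langle\xi_t,\xi_{t+k}\rangle\ \text{ has total variation at most }3\text{, for every }k. \tag{13}$$
This use of monotonicity is familiar from nonlinear ergodic theory [13]. We also use the standard devices of large Fourier coefficients and Bohr sets [14].

#### 1) The covering bound

Suppose $T+1>4\varepsilon^{-2}(1+8/\varepsilon)^d$ and $|y_T|>\varepsilon$. Cover the unit ball by at most $(1+8/\varepsilon)^d$ balls of radius $\varepsilon/4$. One of them contains $\xi_s$ at more than $4\varepsilon^{-2}$ times $s_1<s_2<\cdots\le T$.

By (12), $|y_{T+s_i-s_1}-y_T|\le|\xi_{s_i}-\xi_{s_1}|\le\varepsilon/2$. So more than $4\varepsilon^{-2}$ outputs exceed $\varepsilon/2$ in norm, contradicting (12). This proves the first bound.

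For the second bound, fix an integer $T\ge1$ and an even integer $Q\ge4d+8$. Put
$$\delta=1/Q,\qquad\eta=\delta^3 .$$
All constants in $O(\cdot)$ below depend only on $d$.

#### 2) One set of frequencies for all time scales

For an interval $I$ of $|I|$ consecutive integers and $\zeta$ on the unit circle, let $\hat\xi_I(\zeta)=|I|^{-1}\sum_{t\in I}\zeta^{-t}\xi_t$.

**Lemma 2.** *There is a set $Z$ on the unit circle, consisting of $\pm1$ and at most $d/2$ conjugate pairs, such that for every interval $I\subset[0,2T]$,*
$$|\hat\xi_I(\zeta)|\ge\eta\quad\Longrightarrow\quad\operatorname{dist}(\zeta,Z)\le\frac{16d}{\eta^2|I|}. \tag{14}$$

*Proof.* Let $\zeta\ne\zeta'$. Expand $\langle\hat\xi_I(\zeta),\hat\xi_{I'}(\zeta')\rangle$ as a double sum, and group its terms by the difference of the two times. There are at most $2\max(|I|,|I'|)$ groups. By (13) and summation by parts, each unnormalized group sum has modulus at most $8/|\zeta-\zeta'|$. Hence
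$$|\langle\hat\xi_I(\zeta),\hat\xi_{I'}(\zeta')\rangle|\le\frac{16}{\min(|I|,|I'|)\,|\zeta-\zeta'|}. \tag{15}$$

Start with $Z=\{\pm1\}$. While (14) fails, choose a violating pair $(I,\zeta)$ with $|I|$ maximal. Add $\zeta$ and $\bar\zeta$ to $Z$, and record the conjugate vectors $\hat\xi_I(\zeta)$ and $\hat\xi_I(\bar\zeta)$. Both have norm at least $\eta$.

The chosen lengths are nonincreasing. Also $|\zeta-\bar\zeta|=|\zeta-1||\zeta+1|\ge\operatorname{dist}(\zeta,\{\pm1\})$. So by (15), any two recorded vectors have inner product of modulus less than $\eta^2/d$. After normalization, any $d+1$ of them would have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb C^d$. The procedure therefore stops after at most $d/2$ rounds. ∎

#### 3) Intervals described by these frequencies

A polynomial $a(s)=\sum_ja_js^j$ acts on sequences by $(a\xi)_t=\sum_ja_j\xi_{t+j}$. Let $\|a\|_1=\sum_j|a_j|$. Enumerate $Z=\{\zeta_l\}$, and for an integer $L\ge1$ define
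$$F_l(s)=\frac1L\sum_{j=0}^{L-1}(s/\zeta_l)^j,\qquad a=\prod_l(1-F_l),\qquad b_l=F_l\prod_{i<l}(1-F_i).$$
Then $1=a+\sum_lb_l$. These polynomials have degree at most $(d+2)L$ and norm $O(1)$. The coefficients of $a$ are real, because $Z$ is closed under conjugation.

**Lemma 3.** *Any $LQ^{15}$ consecutive integers in $[0,2T]$ contain an interval $I$ of $N=LQ^9$ integers on which $|(a\xi)_t|=O(\eta)$.*

*Proof.* Put $\psi=a\xi$. By (13), each function $t\mapsto\langle\psi_t,\psi_{t+k}\rangle$ has total variation $O(1)$. For an interval $I$, let $\omega(k)$ be the oscillation of this function over $\{t:t,t+k\in I\}$. Split the given integers into $Q^6=\eta^{-2}$ intervals of $N$ integers. One of them satisfies
$$\omega(0)+\frac1N\sum_{k=0}^{N-1}\omega(k)=O(\eta^2). \tag{16}$$

Shifting $I$ by $j$ changes $\hat\xi_I$ by at most $2j/N$. Therefore
$$\hat\psi_I(\zeta)=a(\zeta)\hat\xi_I(\zeta)+O(\eta^3).$$
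If $|\hat\xi_I(\zeta)|\ge\eta$, then (14) gives an $l$ with $|1-F_l(\zeta)|\le L|\zeta-\zeta_l|\le16d\eta$, so $|a(\zeta)|=O(\eta)$. It follows that $|\hat\psi_I(\zeta)|=O(\eta)$ for every $\zeta$.

The numbers $\rho(k)=N^{-1}\sum_{t,t+k\in I}\langle\psi_t,\psi_{t+k}\rangle$ are the Fourier coefficients of $N|\hat\psi_I|^2$. Put $V=\max_{t\in I}|\psi_t|^2$. Parseval's identity gives
$$\sum_k\rho(k)^2\le N\sup_\zeta|\hat\psi_I(\zeta)|^2\,\rho(0)=O(N\eta^2V).$$

Let $G$ be the Gram matrix of the vectors $\psi_t$ in the first half of $I$. An entry at lag $k$ has modulus at most $2|\rho(k)|+\omega(k)$, and $\omega(k)\le2V$. With (16), the squared Frobenius norm of $G$ is $O(N^2\eta^2V)$.

Since $G$ has rank at most $d$, we obtain $\operatorname{tr}G=O(N\eta\sqrt V)$. On the other hand, $\operatorname{tr}G\ge\frac N2(V-\omega(0))$. Thus $V=O(\eta^2+\eta\sqrt V)$, and so $V=O(\eta^2)$. ∎

#### 4) Improvement from one time scale to the next

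Call an integer $k\ge1$ a *return* if $|\zeta^k-1|\le\delta$ for all $\zeta\in Z$. For real $0\le n\le T$, define
$$E(n)=\delta^2+\max|\langle\xi_{s+j},\xi_{t+j}\rangle-\langle\xi_s,\xi_t\rangle|,$$
where the maximum is over integers $s,t$ and $j\ge0$ with $s,t,s+j,t+j\in[T-n,T+n]$. Note that $\delta^2\le E(n)\le3$.

**Lemma 4.** *Let $k\le nQ^{-19}$ be a return and let $|t-T|\le n/4$. Then $|\xi_{t\pm k}-\xi_t|=O(\delta)$ and*
$$|\xi_{t+k}-2\xi_t+\xi_{t-k}|+|y_{t+k}-y_t|=O\big(\delta\sqrt{E(n)}\big).$$

*Proof.* Take $L=kQ^3$. Lemma 3 gives one interval inside $[T-n,T-3n/4]$ and another inside $[T+n/2,T+3n/4]$. Let $t^-$ and $t^+$ be their first points, and put $p_l^\pm=(b_l\xi)_{t^\pm}$.

Since $\|(s^j-\zeta_l^j)F_l\|_1\le2j/L$ and $1=a+\sum_lb_l$,
$$\xi_{t^\pm+j}=\sum_l\zeta_l^jp_l^\pm+O(\delta^3),\qquad j\in\{0,k,2k\}. \tag{17}$$
For $j\in\{k,2k\}$ we have $|\zeta_l^j-1|\le2\delta$, so
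$$g_{t^\pm}(j)=\Big|\sum_l(\zeta_l^j-1)p_l^\pm\Big|^2+O(\delta^4).$$
In particular, $g_{t^-}(k)=O(\delta^2)$. Monotonicity of $g$ gives the first claim.

All samples entering $p_l^\pm$ lie in $[T-n,T+n]$, because $(d+2)L\le n/4$. Hence
$$\langle p_l^-,p_{l'}^-\rangle-\langle p_l^+,p_{l'}^+\rangle=O(E(n)).$$
The frequencies are the same at both ends, so
$$g_{t^-}(j)-g_{t^+}(j)=O(\delta^2E(n)),\qquad j\in\{k,2k\}. \tag{18}$$
By monotonicity, (18) bounds the variation of $g_s(j)$ over all of $[t^-,t^+]$. Together with (12), this bounds $|y_{t+k}-y_t|$.

Finally, the parallelogram law gives
$$|\xi_{s+k}-2\xi_s+\xi_{s-k}|^2=2g_{s-k}(k)+2g_s(k)-g_{s-k}(2k).$$
At $s=t^-+k$, the left side is $O(\delta^4)$ by (17). By (18), the right side changes by $O(\delta^2E(n))$ between that time and $s=t$. ∎

**Lemma 5.** *Let $m=Q^4$, and let $k_1<\cdots<k_m\le nQ^{-19}$ be returns. Put $k_0=0$ and suppose that $k_i-k_{i-1}\ge2n'\ge0$ for all $i$. Then, for a constant $C\ge1$ depending only on $d$,*
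$$\max\{E(n'),\,|y_T|\}\le C\delta\sqrt{E(n)}. \tag{19}$$

*Proof.* By (12), some $i$ has $|y_{T+k_i}|\le m^{-1/2}=\delta^2$. Lemma 4 then bounds $|y_T|$.

Take $s,t,j$ as in the definition of $E(n')$, and note that $n'\le n/4$. Put $c(r)=\langle\xi_{s+r},\xi_{t+r}\rangle$. For $k=k_i$, write $S_r=\xi_{r+k}-2\xi_r+\xi_{r-k}$. Then
$$\begin{aligned}c(r+k)-2c(r)+c(r-k)={}&\langle S_{s+r},\xi_{t+r}\rangle+\langle\xi_{s+r},S_{t+r}\rangle\\&+\sum_\pm\langle\xi_{s+r\pm k}-\xi_{s+r},\ \xi_{t+r\pm k}-\xi_{t+r}\rangle .\end{aligned}$$
By Lemma 4, this is $O(\delta\sqrt{E(n)})$ for $r=0$ and for $r=j$. Subtracting the two cases,
$$2|c(j)-c(0)|\le\sum_\pm|c(j\pm k_i)-c(\pm k_i)|+O\big(\delta\sqrt{E(n)}\big).$$

Since $j\le2n'$, the intervals $[k_i,k_i+j]$ have disjoint interiors, as do the intervals $[-k_i,-k_i+j]$. By (13), the average over $i$ of the sum on the right is at most $6/m$. This proves (19). ∎

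#### 5) Choice of the time scales

Let $J=\lfloor\log_2d\rfloor+1$, and suppose that
$$T\ge2(7Q)^{d/2}Q^{24J}. \tag{20}$$
Divide the unit circle into $7Q$ equal arcs. Classify the integers $t\in[0,T]$ by their parity and by the arc containing $\zeta^t$, for one $\zeta$ from each conjugate pair in $Z$. Some class $\mathcal T_0$ has at least $Q^{24J}$ elements. Every positive difference of its elements is a return. Put $n_0=T$.

Suppose that $\mathcal T_i\subset\mathcal T_0$ has diameter at most $n_i$ and at least $Q^{24}$ elements. Some interval of length $n_iQ^{-19}$ contains elements $\sigma_0<\cdots<\sigma_{M-1}$ of $\mathcal T_i$, where $M\ge|\mathcal T_i|Q^{-19}>Q^4$. Define
$$\mu=\lfloor(M-1)/Q^4\rfloor,\qquad k_l=\sigma_{l\mu}-\sigma_0\quad(0\le l\le Q^4),\qquad n_{i+1}=\tfrac12\min_{l\ge1}(k_l-k_{l-1}).$$
Lemma 5 then applies with $n=n_i$ and $n'=n_{i+1}$.

An interval $[\sigma_{(l-1)\mu},\sigma_{l\mu}]$ attaining the minimum contains $\mu+1\ge MQ^{-4}$ of these elements. Let $\mathcal T_{i+1}$ consist of those in its more populated half. Then $\mathcal T_{i+1}$ has diameter at most $n_{i+1}$, and $|\mathcal T_{i+1}|\ge|\mathcal T_i|Q^{-24}$.

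The construction can therefore be carried out for $i=0,\dots,J-1$. Starting from $E(n_0)\le3$, induction with (19) gives
$$E(n_i)\le3C^2\delta^{2-2^{1-i}},\qquad|y_T|\le3C^2\delta^{2-2^{1-J}} .$$

Choose the least even $Q\ge4d+8$ for which the last bound is at most $\varepsilon$. Then $Q=O(\varepsilon^{-1/(2-2^{1-J})})$. The orbit was arbitrary, as was the time $T$ satisfying (20). Hence $\tau_d(\varepsilon)=O(\varepsilon^{-\beta})$, where
$$\beta=\frac{d/4+12J}{1-2^{-J}}\le\Big(\frac d4+12J\Big)\Big(1+\frac1d\Big)\le\frac d4+12J+13\le\alpha_d .$$
Here we used $2^J\ge d+1$ and $J\le d$. ∎

### D. Proof of Proposition 1

For a unit vector $e$, the sequence $\chi_t=\langle e,u_t^\circ\rangle$ is the impulse response of a scalar linear system of order at most $d$ and gain at most $\bar\gamma|x|$. The Hankel matrix $(\chi_{i+j-1})_{i,j=1}^s$ thus has rank at most $d$ and spectral norm at most $\bar\gamma|x|$. Its antidiagonal sum $s\chi_s$ is bounded in modulus by its nuclear norm. Hence
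$$|u_s^\circ|\le d\bar\gamma|x|/s .$$
So (8) holds with $s_0=8\sqrt{2p}\,d\kappa\le26\gamma_Fd\kappa$. Since $(q+1)p\le20\gamma_F^2\kappa$, Lemma 1 gives the upper bound.

For the lower bound, let $j=\lfloor\bar\gamma/2\rfloor$ and $a=j/(j+1)$. Consider the controller with state components $\xi^1,\dots,\xi^d$ given by
$$\xi^1_{t+1}=\sqrt{1-a^2}\,z_t+a\xi^d_t,\qquad\xi^{l+1}_{t+1}=\xi^l_t\quad(l<d),\qquad u_t=\bar\gamma\big(\sqrt{1-a^2}\,\xi^d_t-az_t\big).$$
It satisfies (4) with equality for $P=\bar\gamma^2I$. Since $a^j\ge\exp(-1)$, its unit impulse response at time $jd$ is
$$\bar\gamma(1-a^2)a^{j-1}\ge\frac{3\exp(-1)\,\bar\gamma}{2j}>1 .$$
Restarting it every $jd+1$ steps multiplies the plant state by this factor at each update. ∎
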